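# Designing Collusion-Proof Rating Systems for Interconnected Networks from Unverifiable Reports

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rating system induces an autonomous system (AS) to filter its outbound traffic by threatening to degrade the filtering that it receives. The threat is empty if the AS colludes with its punishers, and the rating is unreliable if it colludes with its witnesses. This paper determines what can be enforced when the ASs form fixed, hidden cartels of arbitrary size, and a trusted rating agency sees only their unverifiable reports of independent noisy observations. A deployment plan can be enforced under every cartel structure only if its filtering benefits support a circulation whose flow through each AS covers that AS's cost. This is necessary even if the agency knows the cartels and observes every action. Conversely, on any network where the condition holds with slack, one rating system implements the plan to any desired accuracy, in exact equilibrium, under all cartel structures, provided that the ASs are patient enough. For fixed accuracy, slack, noise and smallest positive deployment share, a planning horizon polynomial in the number $N$ of ASs suffices. A horizon of order $\log N$ suffices if each link carries at least a fixed share of its sender's traffic and no deployment depends on a single receiver to be worthwhile. No rating system improves on this order for that class of networks. The best plan satisfying the circulation condition solves a linear program, and for symmetric traffic it is found by iterative deletion.**

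## I. Introduction

Outbound traffic control (OTC) costs the AS that deploys it and protects only other ASs. Xu, Zhang and van der Schaar [1] showed that a Rating Agency (RA) can sustain it without payments. The RA rates each AS and recommends worse filtering for traffic bound to low-rated ASs. Unlike Tit-for-Tat, this does not need traffic in both directions between two ASs. Feasibility is governed by the *critical traffic*, the least inbound traffic that a deploying AS receives from the other deployers.

That analysis treats each AS as a separate decision maker. A sender gains nothing from carrying out a punishment, so common ownership or a small side payment is enough to cancel it. An operator that controls an AS and all of its upstream neighbors can ignore that AS's rating. We ask how much mutual security survives when any group of ASs may act as one. There are three difficulties.

**Hidden Cartels**: A cartel can be punished only through links that cross its boundary, and the RA does not know where the boundary is. We show that critical traffic must be replaced by a *circulation*: benefits must flow around closed cycles in amounts that cover every deployer's cost. This condition is necessary for any mechanism that implements the same plan under all cartel structures (Theorem 1). With positive slack it is sufficient for patient ASs on every network (Theorem 2). Apart from the boundary case, knowing the cartels would therefore not let the RA enforce any additional plan.

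**Unverifiable Reports**: Cartels can vouch for their members, accuse outsiders, and conceal a deviation when its punishment would hurt them too. Our main constructions use no trusted observation. A secret audit converts each report into a hidden coin. On a link between two cartels, the coin is fair given everything that either cartel knows, and either one can bias it only to its own disadvantage.

**Collection Size**: A result for patient ASs says little about the Internet if the patience needed grows quickly with $N$. When outbound traffic is diversified (Assumption 1) and the other parameters are fixed, a horizon of order $\log N$ deters all $2^N-1$ possible cartels (Theorem 3). If the RA has the direct monitoring of [1], no diversification is needed (Proposition 1). On a diversified network of out-degree two, every report-based system requires a horizon of this order (Theorem 4).

Section II presents the model. Section III characterizes the enforceable plans, and Section IV studies the collection size. Section V finds the optimal plan. Section VI gives examples, Section VII reviews related work, and Section VIII concludes.

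## II. System Model

### *A. The security investment game*

The ASs form a set $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. We scale the traffic matrix so that $\lambda_{ij}\ge0$ is the recovery cost that $j$ saves per time slot when $i$ gives it the best filtering, with $\lambda_{ii}=0$. A pair $(i,j)$ with $\lambda_{ij}>0$ is a *link*. Write
$$\lambda(i,S)=\sum_{j\in S}\lambda_{ij},\qquad \mu_i=\lambda(i,\mathcal N).$$

In each slot $t=0,1,\dots$, AS $i$ chooses whether to deploy OTC, $a_i\in\{0,1\}$, at cost $c_i>0$. It also chooses a filtering quality $q_{ij}\in[0,a_i]$ on each outbound link. As in [1], quality is free once OTC is deployed. Its utility in the slot is
$$u_i=\sum_j\lambda_{ji}q_{ji}-c_ia_i .$$
Utilities are discounted by $\delta\in(0,1)$ per slot. We call $H=1/(1-\delta)$ the *horizon*.

The receiver of link $e$ privately observes $y_e\in\{0,1\}$, where
$$\Pr(y_e=1)=\epsilon+(1-2\epsilon)q_e,\qquad 0<\epsilon<\tfrac12 .$$
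The noise is independent across links and slots. An AS observes only these signals, its own actions and the RA's messages.

### *B. Cartels and rating systems*

In each slot the RA may send private messages before the ASs act and collect private reports afterwards. Message sets are finite. A *rating system* is any randomized, history-dependent rule for this exchange, to which the RA commits. The RA observes only the reports and makes no payments.

A *cartel* is a nonempty set $S\subseteq\mathcal N$. It pools its members' information, chooses their actions and reports, and maximizes the sum of their utilities. A *cartel structure* is a partition $\Pi$ of $\mathcal N$, fixed over time. A link $(i,j)$ is an *exit* link of $S$ if $i\in S$ and $j\notin S$. It is an *entry* link in the reverse case, and *internal* if both ends lie in $S$.

**Definition 1**: A rating system, together with a strategy $\sigma_S$ for every cartel $S$, is *collusion-proof* if $(\sigma_S)_{S\in\Pi}$ is a Nash equilibrium for every $\Pi$.

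Neither the system nor $\sigma_S$ depends on $\Pi$. Thus the RA knows nothing about the cartels, and each cartel needs to know only its own membership.

### *C. The design problem*

A *plan* is a vector $x\in[0,1]^N$ with $x_i=0$ whenever $\mu_i<c_i$. It asks AS $i$ to filter all its outbound traffic for a share $x_i$ of the time. The full and partial deployment strategies of [1] correspond to plans with entries in $\{0,1\}$. A plan reduces the overall security cost per slot by
$$W(x)=\sum_i(\mu_i-c_i)x_i .$$

**Definition 2**: A collusion-proof system *implements $x$ within $\eta$* if, for every $\Pi$ and every link $(i,j)$ between different cartels of $\Pi$,
$$\Big|\,\mathbb E\Big[(1-\delta)\sum_t\delta^tq_{ij}(t)\Big]-x_i\Big|\le\eta .$$
The plan is *enforceable* if, for each $\eta>0$, such a system exists for all sufficiently large $H$.

Cartels may serve their own members as they please. What must be preserved is the protection that they give to others. The RA's problem is
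$$\text{(DESIGN)}\qquad \text{maximize } W(x)\quad\text{subject to } x \text{ being enforceable}.$$

## III. Collusion-Proof Design for a Fixed Plan

Fix a plan $x\ne0$. An AS with $x_i>0$ is *active*, and so are its outbound links. Let $m$ be the number of active links and $x_*$ the smallest positive $x_i$.

**Definition 3**: The plan *circulates with margin $\gamma\ge0$* if there are numbers $f_{ij}$ such that, for all $i$ and $j$,
$$0\le f_{ij}\le\lambda_{ij}x_i,\qquad \sum_k f_{ik}=\sum_k f_{ki}\ge(1+\gamma)c_ix_i. \tag{1}$$
It *circulates* if this holds with $\gamma=0$.

One can read $f_{ij}$ as a number of tokens that $j$ pays to $i$. No receiver pays more than its benefit, each sender's income covers its cost, and each AS spends what it earns. The tokens are only an interpretation and are not used below.

### *A. Cartels' incentive constraints*

For $i\in S$, let $g_i(S)=(c_i-\lambda(i,S))^+$ be the net cost to $S$ of deploying at $i$. By serving only itself, the cartel can earn $\sum_{i\in S}(\lambda(i,S)-c_i)^+$ per slot. We call its utility in excess of this amount its *surplus*. In each slot,
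$$\text{surplus}\le\sum_{\text{entry links }e}\lambda_eq_e-\sum_{i\in S}g_i(S)a_i. \tag{2}$$
Equality holds if every member with $g_i(S)=0$ deploys and every deploying member gives quality 1 on its internal links. Under the plan, the cartel's benefit from outsiders and its net cost are
$$B(S)=\sum_{j\notin S}\lambda(j,S)x_j,\qquad G(S)=\sum_{i\in S}g_i(S)x_i .$$

**Lemma 1**: The plan circulates if and only if $G(S)\le B(S)$ for every $S$. If it circulates with margin $\gamma$, then $(1+\gamma)G(S)\le B(S)$ for every $S$.

**Proof**: We use Hoffman's theorem [2]. In a directed graph whose arcs have lower bounds not exceeding their upper bounds, a feasible circulation exists if and only if, for every node set, the lower bounds on arcs leaving it sum to at most the upper bounds on arcs entering it.

Replace AS $i$ by an arc $i^-\to i^+$ with bounds $[c_ix_i,\infty)$. Replace link $(i,j)$ by an arc $i^+\to j^-$ with bounds $[0,\lambda_{ij}x_i]$. A node set entered by an infinite arc imposes no constraint. Every other node set has the form $\{i^-:i\in S\}\cup\{i^+:i\in S\setminus A\}$ with $A\subseteq S$. Its constraint is
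$$\sum_{i\in A}c_ix_i\le B(S)+\sum_{i\in A}\lambda(i,S)x_i .$$
Taking the worst $A$ gives the first claim. For the second, use the costs $(1+\gamma)c_i$ and note that $((1+\gamma)c_i-\lambda(i,S))^+\ge(1+\gamma)g_i(S)$. □

**Theorem 1**: Every enforceable plan circulates. This remains true if the RA observes all actions and the system and strategies may depend on $\Pi$.

**Proof**: Let $\Pi$ consist of $S$ and singletons, and consider an equilibrium that implements $x$ within $\eta$. The cartel can guarantee a nonnegative surplus by serving only itself. An active member with $g_i(S)>0$ has $\lambda(i,S)<c_i\le\mu_i$, so it has an exit link. Its discounted frequency of deployment is therefore at least $x_i-\eta$. By (2),
$$0\le B(S)-G(S)+\eta\sum_i(\mu_i+c_i).$$
Let $\eta\to0$ and apply Lemma 1. □

This argument uses only a cartel's option to withdraw. The rest of the section shows that, when each withdrawal constraint has slack, all other deviations can be deterred together.

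### *B. Auditing the reports*

Fix $\tau\in(0,\frac12)$, and put $\kappa=\tau\epsilon/2$ and $b=\tau(1-2\epsilon)/2$. In each slot the RA audits each active link independently, as follows.

1. It announces a number $\pi\in\{\tau,1-\tau\}$.
2. It draws an instruction $o\in\{0,1\}$ with $\Pr(o=1)=\pi$. It tells only the sender, who is asked to supply quality $o$.
3. It asks the receiver for a report $r\in\{0,1\}$ of its signal.
4. It tosses a hidden coin $X\in\{0,1\}$ with
$$\Pr(X=1\mid o,r)=\begin{cases}\frac12-\kappa/P(o,r),& r=o,\\[2pt] \frac12+\kappa/P(o,r),& r\ne o.\end{cases} \tag{3}$$

Here $P(o,r)$ is the probability of $(o,r)$ under obedience and truthful reporting. It equals $\Pr(o)(1-\epsilon)$ if $r=o$, and $\Pr(o)\epsilon$ otherwise. Since $P(o,r)\ge2\kappa$, (3) defines a probability. The outcome $X=1$ counts as a demerit for the link. Inactive links always receive instruction 0 and are not audited.

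**Lemma 2**:

1. Suppose that the receiver is truthful and the sender supplies quality $q$. Then $\Pr(X=1\mid o,q)\ge\frac12+b|q-o|$, with equality if $q=o$.
2. Suppose that the sender obeys. Given the signal $y$, the probability of $X=1$ is $\frac12$ if the receiver reports $y$, and is larger if it lies.
3. For fixed $o$, the report $r=o$ minimizes (3) and makes it less than $\frac12$. Averaged over $o$, this minimum is $\frac12-2\kappa/(1-\epsilon)$, whatever $\pi$ is.

**Proof**: In the first case, $r\ne o$ has probability $M=\epsilon+(1-2\epsilon)|q-o|$. Hence
$$\Pr(X=1\mid o,q)-\frac12=\frac{\kappa}{\Pr(o)}\Big(\frac M\epsilon-\frac{1-M}{1-\epsilon}\Big)=\frac{\kappa(1-2\epsilon)|q-o|}{\Pr(o)\,\epsilon(1-\epsilon)}\ge b|q-o|.$$

In the second case, average (3) over the posterior $P(o,y)/\Pr(y)$. For $r=y$, the two correction terms are $\pm\kappa/\Pr(y)$ and cancel. For $r\ne y$, they sum to
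$$\frac{\kappa}{\Pr(y)}\Big(\frac{1-\epsilon}{\epsilon}-\frac{\epsilon}{1-\epsilon}\Big)>0 .$$
The third claim follows directly from (3). □

A cartel that owns both ends of a link can improve that link's record. We allow this and keep a separate rating for each link, so that a fabricated good record cannot offset a bad one.

### *C. The rating system*

The RA groups slots into assessment periods of length $T$ and fixes a threshold $z\in(0,1]$.

**(1) Assessment rule.** At the end of a period, the RA computes for each active link
$$Z_e=\frac1T\sum_t\Big(X_e(t)-\frac12\Big),\qquad \theta_e=\min\Big\{1,\Big(\frac12+\frac{Z_e}{2z}\Big)^+\Big\}.$$
It publishes the ratings $\theta$. A larger $\theta_e$ is worse, and initially $\theta=0$.

**(2) Shutdown.** If some $Z_e>z$, the RA raises an *alarm* and shuts down, meaning that all later instructions are 0. Otherwise it may still shut down, with a probability that depends only on $\theta$.

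**(3) Schedule.** The vector of announcements $(\pi_e)$ is drawn independently in each slot, from a distribution that depends only on the latest $\theta$.

**(4) Recommended strategy.** Under $\sigma_S$, the cartel obeys on exit links, reports truthfully on entry links, and reports $r=o$ on internal links. Member $i$ deploys exactly when $g_i(S)=0$ or one of its exit links has $o=1$. Deploying members give quality 1 on internal links. Thus (2) holds with equality.

By Lemma 2, under these strategies the coins are independent, and their distribution does not depend on the schedule or on the current ratings.

Given $\Pi$ and $S\in\Pi$, let $V(\theta)$ be the expected discounted sum of the cartel's future surpluses after a period ends with ratings $\theta$ and no alarm. It is computed under the recommended strategies and discounted to the start of the next period. Put $K=4/b$, and let $g(S)$ be the sum of $g_i(S)$ over the active members of $S$.

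**Lemma 3**: Suppose that $\delta^T\ge\frac12$ and $me^{-2z^2T}\le\frac18$. The system is collusion-proof if, for every $\Pi$ and $S\in\Pi$, the function $V$ is affine on $[0,1]^m$ and satisfies:

1. $V(\theta)\ge KTg(S)$ for all $\theta$;
2. $\partial V/\partial\theta_e\le0$ for every active link with an end in $S$;
3. $\partial V/\partial\theta_{ij}\le-2zTKg_i(S)$ for every active exit link $(i,j)$.

**Proof**: Fix the recommended strategies of the other cartels and write $g_i=g_i(S)$. After shutdown, $\sigma_S$ is optimal by (2). Before shutdown, $S$ faces a bounded discounted decision problem whose state is $\theta$ and whose action is a policy for one whole period. By the one-shot deviation principle, it suffices to rule out a deviation to an arbitrary pure, adaptive policy for one period.

*The gain.* Let $I$ be everything that $S$ observes during the period before the new ratings are published. It determines the cartel's actions and reports. The announcements, the instructions and the signals on entry links have the same distribution with and without the deviation.

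Say that member $i$ *lapses* in a slot if one of its exit links has $o=1$ but $i$ does not deploy. Let $n_i$ be its number of lapses. By (2), the deviation gains at most $\sum_ig_in_i$ during the period. For each lapse, *mark* the coin of one such exit link in that slot.

*The coins.* Given $I$, the coins are independent. Indeed, nothing that $S$ sees during the period depends on a coin or on an outsider's signal, and it learns about each instruction on an entry link only through the corresponding announcement and signal.

Let $p'_e(t)$ be the conditional probability of a demerit under the deviation. Let $p_e(t)$ be the probability under $\sigma_S$, given the same announcements, instructions to members and entry signals. By Lemma 2:

- $p_e(t)\le\frac12$ on all links, with equality on exit links;
- $p'_e(t)\ge p_e(t)$, with equality on links that have no end in $S$;
- $p'_e(t)\ge\frac12+b$ for marked coins.

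Take independent uniform variables $\xi_e(t)$ on $[0,1]$ and define, coordinatewise,
$$X=\mathbf 1\{\xi\le p\},\qquad X''=\mathbf 1\{\xi\le p+b\,\mathbf 1_{\text{marked}}\},\qquad X'=\mathbf 1\{\xi\le p'\}.$$
Then $X\le X''\le X'$. The arrays $X$ and $X'$ are distributed as the coins without and with the deviation. The continuation value
$$\Psi(X)=\mathbf 1\{\max_eZ_e\le z\}\,V(\theta)$$
is nonincreasing in the coins of links with an end in $S$, by conditions 1 and 2. Hence $\Psi(X')\le\Psi(X'')\le\Psi(X)$.

*The loss.* A marked coin *flips* if it differs between $X$ and $X''$. Let $F_i\le T$ count the flips among the marked coins of member $i$. Let $\mathcal A$ be the event that, under $X$, all links have $Z_e\le z$ and all exit links have $Z_e\ge-z$. On $\mathcal A$,
$$\Psi(X)-\Psi(X'')\ge K\sum_ig_iF_i. \tag{4}$$
If $X''$ raises an alarm, (4) follows from condition 1. Otherwise each flip raises its link's rating by exactly $1/(2zT)$, and (4) follows from condition 3.

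By Hoeffding's inequality [3], an average of $T$ independent coins deviates from its mean by more than $z$ in a given direction with probability at most $e^{-2z^2T}$. Therefore $\Pr(\mathcal A^c\mid I)\le\frac14$.

A marked coin flips with probability $b$. Given that it flips, $X$ is distributed as it is given that this coordinate equals 0, which is an event of probability $\frac12$. So $\mathcal A$ has conditional probability at least $\frac12$ given the flip. By (4),
$$\delta^T\,\mathbb E[\Psi(X)-\Psi(X')\mid I]\ge\frac12\cdot K\cdot\frac b2\sum_ig_in_i=\sum_ig_in_i .$$
Taking expectations shows that the loss is at least the gain. □

The lemma covers joint deviations in deployment, quality and reports. Signals and coins have full support under the recommended strategies, so no cartel ever learns for certain that another has deviated. The equilibrium does not rest on threats at unreached histories.

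### *D. Design parameters*

Suppose that $x$ circulates with margin $\gamma\in(0,1]$, and let $\eta\in(0,1)$. Let $d$ bound the out-degrees of active ASs. Set
$$\rho=x_*\min\Big\{\frac\eta2,\frac\gamma6\Big\},\quad \tau=\frac{\rho}{2d},\quad \zeta=\frac{\gamma x_*}{6K},\quad T=\lfloor\zeta H\rfloor,\quad H_0=\frac{1}{\zeta z^2}\ln\frac{16m}{\eta\zeta}. \tag{5}$$
The threshold $z$ is chosen later. Write $w=\sum_{t<T}\delta^t$. Let $U(\theta)$ be the cartel's expected discounted sum of surpluses at the start of a period in which the system operates.

**Lemma 4**: Let $H\ge H_0$. Suppose that the following hold for all ratings:

- each active link $(i,j)$ has $o=1$ with probability within $\rho$ of $x_i$;
- some outbound link of $i$ has $o=1$ with probability at most $x_i+\rho$;
- the probability of shutdown without an alarm is at most $\eta\zeta/16$.

Then $\delta^T\ge\frac12$, $w\ge T/2$ and $me^{-2z^2T}\le\frac18$. Under the recommended strategies, the bound in Definition 2 holds, and $U(\theta)\ge2KTg(S)$.

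**Proof**: Since $\zeta\le\frac12$ and $\zeta H\ge1$, we have $T\ge\zeta H/2$ and $\delta^T\ge1-T/H\ge\frac12$. It follows that $w\ge T/2$ and $1-\delta^T=w/H\ge\zeta/4$. Also, $me^{-2z^2T}\le\eta\zeta/16$ by the choice of $H_0$.

The probability $\alpha$ of shutdown at the end of a period does not depend on the current ratings. By Hoeffding's inequality,
$$\alpha\le\frac{\eta\zeta}8\le\frac\eta2(1-\delta^T).$$
The expected discounted share of time after shutdown is at most $\alpha/(1-\delta^T)\le\eta/2$. Since $\rho\le\eta/2$, the bound in Definition 2 follows.

For active ASs, $\rho\le\gamma x_i/6$. By Lemma 1, the expected surplus in each operating slot is therefore at least
$$\Big(1-\frac\gamma6\Big)B(S)-\Big(1+\frac\gamma6\Big)G(S)\ge\frac\gamma2G(S).$$
Using $G(S)\ge x_*g(S)$ and $H\ge T/\zeta$, we obtain
$$U(\theta)\ge\frac{\gamma G(S)\,w/2}{1-\delta^T+\alpha}\ge\frac{\gamma G(S)H}{3}\ge2KTg(S).\qquad\square$$

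**Theorem 2**: On any network, suppose that $x$ circulates with margin $\gamma\in(0,1]$, and let $\eta\in(0,1)$. There is a threshold $H_0$, bounded by a polynomial in $N$, $1/\gamma$, $1/\eta$, $1/x_*$ and $1/(1-2\epsilon)$, such that for every $H\ge H_0$ a collusion-proof system implements $x$ within $\eta$. In particular, $x$ is enforceable.

**Proof**: Let $d$ be the largest out-degree of an active AS, and take $z=\eta\zeta/(16m)$. In each slot, independently, the RA puts active AS $i$ in *work* mode with probability $x_i$ and in *rest* mode otherwise. All outbound links of $i$ have $\pi=1-\tau$ in work mode and $\pi=\tau$ in rest mode. If there is no alarm, the RA shuts down with probability $z\sum_e\theta_e$.

Since $d\tau\le\rho$ and $zm=\eta\zeta/16$, Lemma 4 applies. Here $U$ does not depend on $\theta$, and
$$V(\theta)=\Big(1-z\sum_e\theta_e\Big)U .$$
Thus $V\ge U/2\ge KTg(S)$, and every partial derivative equals $-zU\le-2zTKg(S)$. Lemma 3 shows that the system is collusion-proof. The bound on $H_0$ follows from (5). □

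Theorems 1 and 2 decide the enforceability of every plan except those that circulate only with margin zero.

## IV. Impact of the Collection Size

In Theorem 2, every demerit adds to one shared risk of shutdown. This risk must be divided among all links, which makes $H_0$ polynomial in $N$. To do better, small deviations have to be punished locally.

### *A. A logarithmic horizon is sufficient*

Cutting a sender's inbound service does not work, since those links may be internal to its cartel. Asking the sender to deploy more often does work. Each extra deployment costs the cartel $g_i(S)$, which is exactly what a lapse saves it, whatever $S$ is.

However, extra deployment benefits the receiver and invites false accusations. We cancel this benefit by also suspending the accuser's link in some slots. The suspension must not relieve the sender of work, which leads to the following assumption.

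**Assumption 1** (diversified traffic): There is a number $D$ such that every active link $(i,j)$ satisfies $\lambda_{ij}\ge\mu_i/D$ and $\mu_i-\lambda_{ij}\ge c_i$.

**Theorem 3**: Under Assumption 1, Theorem 2 holds with $H_0\le C\ln N$, where $C$ is bounded by a polynomial in $D$, $1/\gamma$, $1/\eta$, $1/x_*$ and $1/(1-2\epsilon)$.

**Proof**: Active ASs have out-degree at most $D$. Take $d=D$, $h=\rho/(4D^2)$ and $z=h/(8K)$. The RA shuts down only after an alarm. Let $\Theta_i=\sum_j\theta_{ij}\le D$. In each slot, the mode of each active AS $i$ is drawn independently from the following table.

| Mode | Announcements on the links of $i$ | Probability |
|---|---|---|
| Rest | $\tau$ on all | $1-x_i+h(D-\Theta_i)$ |
| Work except for $j$ | $\tau$ on $(i,j)$, and $1-\tau$ on the others | $hD\theta_{ij}$ |
| Work | $1-\tau$ on all | $x_i-h(D-\Theta_i)-hD\Theta_i$ |

Work mode has probability at least $x_i-\rho/2$, and rest mode has probability at least $1-x_i$. Since $D\tau=\rho/2$, Lemma 4 applies. Here $V=U$, so condition 1 of Lemma 3 holds.

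Let $v(\theta)$ be the cartel's expected surplus per operating slot, which is affine in $\theta$. The distribution of the next coins does not depend on $\theta$, so $V(\theta)=w\,v(\theta)+\text{constant}$. A unit increase in $\theta_{ij}$ moves probability $h$ from rest to work, and probability $hD$ from work to work except for $j$. There are three cases.

*Case 1: $i\notin S$ and $j\in S$.* Only the cartel's inbound service changes, and
$$\frac{\partial v}{\partial\theta_{ij}}=(1-2\tau)\,h\,\big(\lambda(i,S)-D\lambda_{ij}\big)\le0 .$$

*Case 2: $i\in S$ and $g_i(S)=0$.* The surplus does not change.

*Case 3: $i\in S$ and $g_i(S)>0$.* AS $i$ has at least two exit links, since otherwise Assumption 1 would give $\lambda(i,S)\ge c_i$. It therefore deploys with probability at least $1-\tau$ in every mode other than rest. In rest mode it deploys with probability at most $D\tau$. The derivative of its deployment probability is thus at least
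$$h(1-\tau-D\tau)-hD\tau\ge h(1-3D\tau)\ge h/2 .$$
Consequently,
$$\frac{\partial V}{\partial\theta_{ij}}\le-\frac{wh}{2}\,g_i(S)\le-\frac{Th}4\,g_i(S)=-2zTKg_i(S).$$

Conditions 2 and 3 of Lemma 3 follow. Finally, $m\le DN$, and neither $\zeta$ nor $z$ depends on $N$. The bound on $H_0$ follows from (5). □

If the RA observes deployment itself, false accusations do not arise and the assumption can be dropped.

**Proposition 1**: Suppose that the RA also observes each $a_i$ with independent error probability $\epsilon$, as in [1]. Then Theorem 2 holds on every network with $H_0\le C\ln N$, where $C$ is bounded by a polynomial in $1/\gamma$, $1/\eta$, $1/x_*$ and $1/(1-2\epsilon)$.

**Proof**: The RA ignores reports. It keeps one coin per slot and one rating $\theta_i$ for each active AS, so now $m\le N$. With probability $x_i-\rho(1-\theta_i)$ it instructs quality 1 on all outbound links of $i$. The coin then equals 1 with probability $1-\epsilon/2$ if no deployment is observed, and with probability $(1-\epsilon)/2$ if deployment is observed. In the remaining slots it instructs quality 0 and tosses a fair coin. It shuts down only after an alarm.

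Under the recommended strategies, every active AS deploys when asked, so all coins are fair. A cartel can affect only its members' coins, and only upward. A lapse raises the probability of a demerit by $(1-2\epsilon)/2$, which we now take as $b$.

These are the properties of the coins used in Lemmas 3 and 4. Both proofs apply with the coin and rating of $i$ in place of those of its exit links. For active $i\in S$ we have $\partial V/\partial\theta_i=-w\rho\,g_i(S)\le-T\rho\,g_i(S)/2$. Hence $z=\rho/(4K)$ satisfies Lemma 3, and (5) gives the bound. □

### *B. A logarithmic horizon is necessary*

We return to the model of Section II. The *double ring* has $N\ge5$ ASs and links $(i,i+1)$ and $(i,i+2)$ modulo $N$, with all rates and costs equal to 1. Full deployment circulates with margin 1, and Assumption 1 holds with $D=2$.

**Theorem 4**: If any collusion-proof system implements full deployment on the double ring within $\eta\in(0,\frac1{10}]$, then
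$$H\ge\frac{\epsilon^2}{200\eta^2}\ln\big(\eta^2(N-3)\big).$$

**Proof**: For $2\le k\le N-2$, let $S_k=\{1,\dots,k\}$. These cartels all have the same three entry links: $(N-1,1)$, $(N,1)$ and $(N,2)$. Moreover, $g_k(S_k)=1$, and $g_i(S_k)=0$ for $i<k$.

Let $Y\in[0,3]$ be the sum of the discounted average qualities on those three links. Let $\mathbb E_0$ denote expectation when all ASs are singletons. Then $\mathbb E_0Y\ge3-3\eta$. When $\Pi$ consists of $S_k$ and singletons, (2) bounds the cartel's discounted average surplus by $3-(1-\eta)=2+\eta$.

Consider the following deviation by $S_k$. It simulates its members' singleton strategies, using the RA's actual messages, the actual entry signals, and internal signals drawn from the simulated qualities. It sends the simulated reports. All members deploy, give quality 1 internally and supply the simulated qualities on exit links, with one exception. In each of the first $n=\lceil H\rceil$ slots, independently with probability $s=10\eta$, AS $k$ does not deploy. The simulation is not told of these lapses.

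Let $\mathbb E_k$ denote expectation under this deviation. Its average surplus is $\mathbb E_kY-1+s(1-\delta^n)$, and $1-\delta^n\ge1-1/e>0.6$. Since the deviation is unprofitable, $\mathbb E_kY\le3-5\eta$. Therefore
$$\mathbb E_0Y-\mathbb E_kY\ge2\eta. \tag{6}$$

Record the history using simulated variables for members and actual variables for everyone else. Relative to the all-singleton history, only the distribution of the two outbound signals of $k$ changes, and only in the first $n$ slots. The likelihood ratio is
$$L_k=\prod_{t<n}\big(1+s(R_{k,t}-1)\big),$$
where $R_{k,t}$ is the probability of these two signals under quality 0, divided by their probability under the recorded qualities.

Under $\mathbb E_0$, condition on the history through the actions in slot $t$. The variables $R_{k,t}$ are then independent across $k$, have mean 1, and lie in $[0,\epsilon^{-2}]$. In particular their variances are at most $\epsilon^{-2}$. Conditioning slot by slot and using $n\le2H$ gives
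$$\mathbb E_0L_kL_l=1\quad(k\ne l),\qquad \mathbb E_0L_k^2\le(1+s^2/\epsilon^2)^n\le e^{200\eta^2H/\epsilon^2}.$$

Let $\bar L$ be the average of the $N-3$ ratios. Averaging (6) and applying the Cauchy–Schwarz inequality yields
$$2\eta\le\mathbb E_0\big[(Y-\tfrac32)(1-\bar L)\big]\le\frac32\sqrt{\frac{e^{200\eta^2H/\epsilon^2}}{N-3}} .$$
The claim follows. □

The bound covers systems that invite cartels to declare themselves. Its source is that any of $N-3$ possible deviators may be sheltered behind the same three links, so those links must respond to all of them.

## V. Optimal Recommended Plan

The systems above reduce the security cost by at least $W(x)-2\eta\sum_i\mu_i$ under every cartel structure. To see this, let $\bar a_i$ be the discounted deployment frequency of $i\in S$. Its actions contribute at least
$$(\lambda(i,S)-c_i)\bar a_i+(\mu_i-\lambda(i,S))(x_i-\eta).$$
If $g_i(S)=0$, then $\bar a_i=1$. Otherwise $\bar a_i\le x_i+\eta$ for active $i$, and $\bar a_i=0$ for inactive $i$. In each case the contribution is at least $(\mu_i-c_i)x_i-2\eta\mu_i$.

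Let $W^*_\gamma$ be the maximum of $W(x)$ over plans subject to (1). This is a linear program in $(x,f)$. By Theorems 1 and 2, the value of (DESIGN) lies between $\sup_{\gamma>0}W^*_\gamma$ and $W_0^*$.

The ASs that can take part at all are found by a variant of the deletion procedure of [1]. For $i\in P\subseteq\mathcal N$, let $C_P(i)$ be the strongly connected component of $i$ in the traffic graph restricted to $P$. Start with $P=\mathcal N$, and repeatedly delete any AS with $\lambda(i,C_P(i))<c_i$. Call the final set $P^*$.

**Theorem 5**:

1. Every circulating plan vanishes outside $P^*$, and some circulating plan is positive throughout $P^*$.
2. Suppose that $\lambda_{ij}=\lambda_{ji}$ for all $i,j$. Then $P^*$ is the largest set $P$ in which every member $i$ receives traffic at least $c_i$ from $P$. Permanent deployment on $P^*$ maximizes $W$ among circulating plans. If all these traffic inequalities are strict, it solves (DESIGN).

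**Proof**: Let $x$ circulate, and suppose that its active ASs all lie in the current set $P$. A circulation is a sum of cycle flows, and by (1) every AS on a cycle with positive flow is active. Hence $f_{ij}>0$ implies $j\in C_P(i)$. For active $i$,
$$c_ix_i\le\sum_jf_{ij}\le x_i\lambda(i,C_P(i)).$$
So no active AS is ever deleted.

Conversely, let $C$ be a strongly connected component of $P^*$. The random walk on $C$ with transition probabilities $\lambda_{ij}/\lambda(i,C)$ has a positive stationary distribution $\varphi$. Set $x_i=s\varphi_i/\lambda(i,C)$, with $s>0$ small enough that $x\le1$. Set $f_{ij}=\lambda_{ij}x_i$ within $C$. Stationarity makes $f$ a circulation, and its flow through $i$ is $x_i\lambda(i,C)\ge c_ix_i$. Doing this in every component proves the first statement.

For symmetric traffic, $\lambda(i,C_P(i))=\lambda(i,P)$, which is also the traffic that $i$ receives from $P$. Thus $P^*$ has the stated property, and no member of another set with this property is ever deleted. Taking $f_{ij}=\lambda_{ij}$ within $P^*$ shows that its indicator vector circulates, with positive margin if the inequalities are strict. By the first statement, this vector dominates every circulating plan. It is optimal because $\mu_i\ge c_i$ on $P^*$. Theorems 1 and 2 give the last claim. □

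For symmetric traffic and a common cost $c$, the set $P^*$ is the largest set whose critical traffic is at least $c$. In this case the criterion of [1] survives arbitrary collusion among patient ASs, although a different rating system is needed to enforce it.

## VI. Illustrative Results

### *A. A bottleneck*

Let each of $k$ edge ASs send rate 2 to an AS $u$. Let $u$ send rate 2 to an AS $v$, and let $v$ send rate 2 to every edge AS. All costs are 1. The critical traffic is 2, so the incentive condition of [1] for full deployment does not depend on $k$.

Every cycle, however, uses the link $(u,v)$. By Theorem 1, the deployment shares of the edge ASs sum to at most 2 in any enforceable plan. The obstacle is the cartel of all ASs except $u$: it can save $k$ per slot and stands to lose only 2.

### *B. Balanced traffic*

Suppose that each AS sends as much as it receives and that $\mu_i>c_i$. Then $f=\lambda$ shows that full deployment is enforceable, even if no two ASs exchange traffic in both directions. For fixed noise and accuracy $\eta\le\frac1{10}$, the horizon needed on the double ring is $\Theta(\log N)$ by Theorems 3 and 4.

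A single directed ring violates Assumption 1. There, with a fixed margin, (5) gives a sufficient horizon of $O(N^2\log N)$ from reports alone, and Proposition 1 gives $O(\log N)$ with direct monitoring.

## VII. Related Works

Two lines of research are closest to this paper. The first studies noisy repeated games with unilateral deviations. Review periods and delayed release of information go back to [4][5], and folk theorems based on reports of private signals to [6][7]. The use of secret instructions to test a monitor is due to Rahman [8]. Making a score uninformative to a player who has private signals is an idea used in [9][10]. Lemma 2 combines these two ideas in a form that holds for both ends of a link at once.

Within this line, Sugaya and Wolitzky [11] relate patience to population size and monitoring capacity. The principle that few players can each influence a common noisy outcome appears there and in [12]. Theorem 4 applies it, through a standard second-moment argument, to cartels that share a boundary.

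The second line studies coalitions. Ali and Liu [13] show that secret transfers let a coalition secure its joint minmax payoff in a repeated game with observed outcomes. The withdrawal argument in Theorem 1 is of this type. Mechanisms that tolerate unknown coalitions are developed in [14][15], and collusion-resistant payments for feedback in [16]. These mechanisms rely on money.

Flow and cut conditions describe borrowing and risk sharing backed by social ties [17][18], where the value of each tie is given and defaults are observed. Flow-based reputations resist false identities [19], and [20] gives honest users performance guarantees against manipulation. Cycles of benefits and eigenvector weights are central to the theory of network public goods in [21].

To our knowledge, earlier work has not characterized the deployments that can be enforced when hidden cartels control both the punishments and the noisy evidence. Nor has it determined how the patience required in this setting grows with the network.

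## VIII. Conclusions

When ASs may collude in any fixed pattern, enforceability is governed by circulations. The condition is necessary even for an RA that knows everything. With slack, it is sufficient for patient ASs even when the RA has only their reports. For diversified traffic and fixed remaining parameters, the worst-case horizon grows logarithmically with the collection size.

The results assume a trusted RA that can commit, and they establish that a good equilibrium exists, not that it is unique. The constants have not been optimized. Two questions remain open: which plans with zero margin are enforceable, and whether reports alone permit a logarithmic horizon without Assumption 1.
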